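# Optimal Mistake Bounds for Censored Sequential Prediction under Adversarial Injections

Claude

*Autonomous unpublished manuscript*

## Abstract

In the adversarial injection model, a learner labels a stream that mixes i.i.d. draws from a clean distribution $\mu$ with arbitrary injected instances, and it pays for abstaining only on the clean draws. For known $\mu$ and VC dimension $d$, Blanchard, Edelman, Goel, Narayanan and Yu obtain $O(d\log(T/A))$ mistakes with $A\le T/2$ expected clean abstentions. Their algorithm needs only *censored* feedback, in which an abstention hides the label. We determine how far their bound can be improved under this feedback. In the worst case it cannot: $\Omega(d\log(T/A))$ mistakes are necessary for all $d\ge2$ and $d\le A\le T/2$, even without injections. For an individual class it often can, and we find the optimal rate for every VC class. With $T^\alpha$ clean abstentions, the optimal mistake bound has the order of the *self-directed* learning complexity of the class on $T$ points. In particular, either a constant number of mistakes suffices for each $\alpha>0$, or every constant mistake bound forces $\Omega(T)$ abstentions. Finally, for unknown $\mu$, we show that the additive logarithm in their oblivious full-feedback bound is necessary.

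## 1 Introduction

The difficulty of sequential prediction depends on who chooses the instances. Finite VC dimension suffices when they are i.i.d., while adversarial instances require finite Littlestone dimension [15]. Goel, Hanneke, Moran and Shetty [9] proposed an intermediate model, in which an adversary inserts correctly labeled instances into an i.i.d. stream. The learner may abstain. All its mistakes are counted, but its abstentions are counted only on the i.i.d. rounds.

Blanchard et al. [4] recently sharpened the guarantees in this model. When the clean distribution is unknown and the adversary is oblivious, they match upper and lower bounds except for additive logarithmic terms. When it is known, they give a learner with

$$
\mathsf{MisErr}\le\frac{d\log(1+2T/A)}{\log(4/3)}
\qquad\text{and}\qquad
\mathbb E[\mathsf{AbsErr}]\le A. \tag{1}
$$

This is their Theorem 3.1 with $\beta=2T/A$. It is stated for full feedback, but their algorithm updates only after a mistake, so it also holds under censored feedback.

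No lower bound accompanies (1). The classical i.i.d. lower bound [12] shows that the two errors can sum to $\Omega(d\log(T/d))$, which says nothing once $A$ exceeds that order. We therefore ask:

> *When is the logarithm in the mistake bound necessary, and what replaces it when it is not?*

### 1.1 Main Contributions

The first three results concern a known clean distribution and censored feedback.

- **The bound (1) is optimal in the worst case** (Theorem 3.1). For $d\ge2$ and $d\le A\le T/2$, every learner with $A$ expected clean abstentions makes $\Omega(d\log(T/A))$ expected mistakes on some class of VC dimension $d$. The hard instance consists of linear classifiers and uses no injections.

- **The optimal rate for every class** (Theorem 4.1). Let $s_{\mathcal F}(n)$ be the number of mistakes needed to label $n$ points when the learner chooses their order. For every VC class and every $\alpha\in(0,1)$, the least mistake bound compatible with $T^\alpha$ expected clean abstentions is
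$$\Theta_{d,\alpha}\big(s_{\mathcal F}(T)\big).$$
The upper bound holds against adaptive adversaries, and the lower bound holds without injections.

- **The threshold for sublinear abstention** (Theorem 4.2). Let $\mathrm{SD}(\mathcal F):=\sup_n s_{\mathcal F}(n)$. The least constant mistake bound compatible with $o(T)$ clean abstentions lies between $\mathrm{SD}(\mathcal F)$ and $\mathrm{SD}(\mathcal F)+d$.

- **The additive logarithm for unknown $\mu$ is necessary** (Theorem 5.1). Even with full feedback and an oblivious adversary, fewer than $T/64$ expected mistakes force $\Omega(d\log(1+T/d))$ clean abstentions.

The table gives examples of the second result. In every row, (1) gives $O(\log T)$.

| Class | Optimal mistake bound with $T^\alpha$ clean abstentions |
|---|---|
| VC dimension one, axis-aligned boxes, unions of $k$ intervals | $\Theta(1)$ |
| Classes of Proposition 4.3 | $\Theta(\log\log T)$, or $\Theta(\log^cT)$ for any $c\in(0,1)$ |
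| Linear classifiers in the plane | $\Theta(\log T)$ |

### 1.2 Technical Overview: Waiting as Self-Direction

**Abstention chooses the order of the labels.** A censored learner sees a label only by risking a prediction. If $\mu$ is uniform on a small set, every point keeps returning. The learner can then choose the order of its predictions, but it cannot postpone any point forever. This is self-directed learning, and it yields our known-distribution lower bounds.

**Proxies replace points that never return.** For general $\mu$, the point that a self-directed strategy requests may never arrive. We instead wait for a *proxy*, an instance on which almost all hypotheses take the same value as on the requested point. A packing bound for the dual class shows that proxies arrive often. The adversary may inject a proxy with a misleading label. If this causes a contradiction, the target lies in a polynomially small part of the version space, and that can happen only a constant number of times.

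### 1.3 Related Work

**Adversarial injections.** Goel et al. [9] obtained $O(d^2\log T)$ mistakes for known $\mu$, and [4] improved this to (1) with a weighted shattering potential. Our potential plays the same role, but counts labelings instead of shattered sets. The lower bounds of Edelman and Goel [7], Yu and Blanchard [19] and Blanchard et al. [4] hide the clean distribution, so they do not apply when it is known. Censored-feedback algorithms for unknown $\mu$ appear in [19], [4] and Montasser [16].

**Self-directed learning.** This model is due to Goldman and Sloan [10]. Ben-David, Eiron and Kushilevitz [2, 3] built classes of VC dimension three with unbounded self-directed complexity, and Kuhlmann [14] treated dimensions one and two. Our examples borrow the idea of recursive substitution from this line of work. Their planar layout follows the three-cluster construction for halving lines [8]. Devulapalli and Hanneke [5] study the worst case over finite point sets, as we do. They show that $\mathrm{SD}$ equals $1$ in VC dimension one, $2p$ for boxes in $\mathbb R^p$, and $2k$ for unions of $k$ intervals. Diakonikolas et al. [6] study linear classifiers. In all these works the learner receives the whole point set in advance.

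**Other abstention objectives.** Sayedi, Zadimoghaddam and Blum [18] and Zhang and Chaudhuri [20] trade mistakes against abstentions on adversarial sequences. There, every abstention is charged and is followed by the label.

## 2 Setup

Let $\mathcal F\subseteq\{0,1\}^{\mathcal X}$ have VC dimension $1\le d<\infty$.

**Learning protocol.** A distribution $\mu$ and a target $f^\star\in\mathcal F$ are fixed in advance. Each round $t\in[T]$ has three steps.

1. The adversary picks a hidden bit $c_t$. If $c_t=0$, the round is *clean* and $x_t$ is a fresh draw from $\mu$. Otherwise the adversary picks $x_t$.
2. The learner sees $x_t$ and outputs $\widehat y_t\in\{0,1,\bot\}$.
3. Under *full* feedback the learner sees $f^\star(x_t)$. Under *censored* feedback it does so only if $\widehat y_t\ne\bot$.

We write $\mathsf{MisErr}$ for the number of wrong predictions and $\mathsf{AbsErr}$ for the number of clean rounds with $\widehat y_t=\bot$. An *oblivious* adversary makes all its choices in advance, possibly at random. An *adaptive* adversary may use the past.

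**Definition 2.1 (Optimal mistake bound).** Let $M^\star_{\mathcal F}(A,T)$ be the least $M$ with the following property. For every $\mu$, some censored-feedback learner satisfies $\mathsf{MisErr}\le M$ almost surely and $\mathbb E[\mathsf{AbsErr}]\le A$, for every target and every adaptive adversary. The learner knows $\mu$ and $T$ and may be randomized.

**Definition 2.2 (Self-directed complexity [10, 5]).** A self-directed strategy for a finite tuple $S$ repeatedly picks an unqueried entry, predicts its label and sees the true label, until no entry remains. Let $\mathrm{sd}(V,S)$ be the least worst-case number of mistakes of a deterministic strategy over targets in $V$. Set
$$s_{\mathcal F}(n):=\max_{|S|\le n}\mathrm{sd}(\mathcal F,S),\qquad \mathrm{SD}(\mathcal F):=\sup_ns_{\mathcal F}(n).$$

Repeated entries do not change $\mathrm{sd}$. Considering a shattered set gives $\mathrm{SD}(\mathcal F)\ge d$.

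**Notations.** We write $V^{x\to b}:=\{f\in V:f(x)=b\}$, and $V|_S$ for the set of labelings of $S$ by $V$. Logarithms are natural unless a base is shown. Our algorithms are information-theoretic. We assume that the sets and selections they use are measurable, which is automatic for countable $\mathcal X$.

**Standard facts.** An *$\varepsilon$-net* for a distribution $\nu$ is a tuple such that any two functions of $\mathcal F$ that agree on it differ on $\nu$-mass at most $\varepsilon$. Let $d^*$ be the VC dimension of the dual class $\{f\mapsto f(x):x\in\mathcal X\}$. It satisfies $d^*<2^{d+1}$ [1].

- **(F1)** If $S$ has $n$ entries, then $\mathcal F|_S$ has at most $(n+1)^d$ elements [17].
- **(F2)** A set $H\subseteq\{0,1\}^n$ of VC dimension at most $d$ contains at most $d|H|$ unordered pairs at Hamming distance one [12].
- **(F3)** For a universal $C_0$ and any $\varepsilon\in(0,1/2]$, a tuple of at least $C_0(d/\varepsilon)\log(1/\varepsilon)$ independent draws from $\nu$ is an $\varepsilon$-net with probability at least $1/2$ [13].
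- **(F4)** For any distribution $\pi$ on $\mathcal F$ and $\eta\in(0,1)$, the space $\mathcal X$ can be partitioned into at most $e(d^*+1)(4e/\eta)^{d^*}$ *clusters* such that $\pi\{f:f(x)\ne f(x')\}\le\eta$ for $x,x'$ in the same cluster. This is Haussler's packing bound [11], applied to a maximal $\eta/2$-separated subset of the dual class.

## 3 Known Clean Distribution: The Worst Case

We first build a class in which every prediction that reveals anything new is wrong with probability one half.

**Construction.** Let $\Omega:=\{-1,0,1\}^{\mathbb N}$. For $\theta,x\in\Omega$, set $h_\theta(\theta):=0$. If $x\ne\theta$, let $i$ be the first index at which they differ, and read $h_\theta(x)$ from the table.

| | $x_i=-1$ | $x_i=0$ | $x_i=1$ |
|---|---|---|---|
| $\theta_i=-1$ | | 1 | 1 |
| $\theta_i=0$ | 1 | | 0 |
| $\theta_i=1$ | 0 | 0 | |

Each column contains one 0 and one 1. The class $\mathcal F_k$ on $[k]\times\Omega$ consists of the functions $(r,x)\mapsto h_{\theta^r}(x)$ with $\theta^1,\dots,\theta^k\in\Omega$. Under $\mu_k$, the copy $r$ and all digits of $x$ are independent and uniform.

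**Lemma 3.1 (Structure of the class).** *The class $\mathcal F_k$ has VC dimension $2k$. Its domain embeds in $\mathbb R^{2k}$ so that each of its functions is the restriction of a linear classifier.*

The proof is in Appendix A.1.

**Theorem 3.1 (Censored lower bound).** *Suppose that a censored-feedback learner for $\mathcal F_k$ and $\mu_k$ satisfies $\mathbb E[\mathsf{MisErr}]\le M$ and $\mathbb E[\mathsf{AbsErr}]\le A$ for every target when all rounds are clean. Then*
$$A+2M\ \ge\ T\cdot27^{-M/k}.$$
*In particular, if $A\ge2k$, then $M\ge\frac k5\log(T/A)$.*

For a given $d\ge2$, take $k=\lfloor d/2\rfloor$. If $d$ is odd, add one freely labeled point of mass zero. The theorem then matches (1) up to a universal constant for all $d\le A\le T/2$.

*Proof.* Draw all digits of $\theta^1,\dots,\theta^k$ independently and uniformly. For the analysis, keep a *revealed prefix* of each $\theta^r$, initially empty. Call an instance $(r,x)$ *live* if $x$ extends the revealed prefix of $\theta^r$. Whenever the learner predicts on a live instance, reveal further digits of $\theta^r$, up to and including the first one that differs from $x$.

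The revealed prefixes determine every label that the learner has seen. Hence, given its coins, the instances so far and these prefixes, the unrevealed digits remain independent and uniform.

A live prediction therefore reveals a geometric number of digits, with mean $3/2$. The last of them is uniform on the two values that differ from the corresponding digit of $x$. By the column property, the prediction is wrong with conditional probability $1/2$. Let $Q$ count the live predictions, and let $\ell_r$ be the final length of the $r$-th prefix. Then
$$\mathbb E[Q]\le2M,\qquad \sum_r\mathbb E[\ell_r]=\tfrac32\mathbb E[Q]\le3M.$$

Prefixes only grow. By Jensen's inequality, each round is thus live with probability at least
$$\mathbb E\Big[\frac1k\sum_r3^{-\ell_r}\Big]\ge3^{-3M/k}.$$
Every live round is a clean abstention or is counted by $Q$. This proves the first claim.

If $A\ge2k$, then $A+2M\le A(1+M/k)\le Ae^{M/k}$. Hence $(27e)^{M/k}\ge T/A$, and the second claim follows from $\log(27e)<5$. ∎

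**Remark 3.1 (Censoring is essential).** With full feedback, the same instance can be learned without mistakes. Keep the known prefix of each $\theta^r$, abstain on instances that extend it, and predict the determined label elsewhere. By the column property, one label from each of the three children of a prefix identifies the next digit. This costs fewer than six clean abstentions per digit in expectation. Counting up to depth $\lceil\log_3T\rceil$ gives $\mathbb E[\mathsf{AbsErr}]\le6k\lceil\log_3T\rceil+1$.

## 4 Known Clean Distribution: Every VC Class

The class $\mathcal F_k$ is hard because no order of prediction is safe. We now show that this is the only obstruction.

**Theorem 4.1 (Optimal rate).** *For every $d\ge1$ and $\alpha\in(0,1)$ there are $c,C,T_0>0$ such that every class $\mathcal F$ of VC dimension $d$ satisfies*
$$c\,s_{\mathcal F}(T)\ \le\ M^\star_{\mathcal F}(T^\alpha,T)\ \le\ C\,s_{\mathcal F}(T)\qquad\text{for all }T\ge T_0.$$

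The proof consists of two simulations, one in each direction. They involve $s_{\mathcal F}$ at different powers of $T$. In Section 4.4 we compose them to show that this difference costs only a constant factor.

### 4.1 A Censored Learner Yields a Self-Directed Strategy

**Proposition 4.1 (Lower bound).** *Let $n\ge1$ be an integer. If $T\ge4n^2$ and $A<T/\big(2n(n+1)^d\big)$, then $M^\star_{\mathcal F}(A,T)\ge s_{\mathcal F}(n)$.*

*Proof.* Let $S$ be a set of at most $n$ points with $\mathrm{sd}(\mathcal F,S)=s_{\mathcal F}(n)$. Let $\mu$ be uniform on $S$, and let all rounds be clean. Choose $H\subseteq\mathcal F$ with one function for each labeling in $\mathcal F|_S$.

Suppose that a learner almost surely makes fewer than $s_{\mathcal F}(n)$ mistakes. Fix its coins and the sequence $x_1,\dots,x_T$ outside a null set, so that this bound holds for all $f\in H$.

We claim that for some $f\in H$ there is a point of $S$ on which the learner never predicts. Otherwise, run the learner on the fixed sequence and query each point when the learner first predicts on it, using that prediction. Later predictions on the same point are answered from memory, and abstentions need no answer. This self-directed strategy makes fewer than $\mathrm{sd}(\mathcal F,S)$ mistakes, a contradiction.

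Let $N_x$ count the occurrences of $x$ in the sequence. By the claim, the abstention errors summed over $f\in H$ are at least $\min_{x\in S}N_x$. Moreover,
$$\mathbb E\Big[\min_{x\in S}N_x\Big]\ge\frac T{|S|}-\Big(\sum_{x\in S}\operatorname{Var}N_x\Big)^{1/2}\ge\frac Tn-\sqrt T\ge\frac T{2n}.$$
By (F1), some target has $\mathbb E[\mathsf{AbsErr}]\ge T/\big(2n(n+1)^d\big)>A$. ∎

### 4.2 A Counting Potential

**Definition 4.1 (Counting potential).** For $V\subseteq\mathcal F$ and $N\ge1$, let
$$\Pi_N(V):=\mathbb E_{X\sim\mu^N}\big[\#(V|_X)\big].$$

The potential is monotone in $V$, and it lies in $[1,(N+1)^d]$ when $V$ is nonempty. We next show that it behaves almost like a prior on hypotheses.

Fix a nonempty $W\subseteq\mathcal F$. For $X\in\mathcal X^N$ and $v\in W|_X$, call $\{f\in W:f|_X=v\}$ a *cell*. The product of $\mu^N$ and counting measure gives the pairs $(X,v)$ total mass $\Pi_N(W)$. Normalizing this measure defines a *random cell*. Choose a representative function in each cell, and let $\pi_W$ be the law of the representative of the random cell. Let $\sigma_W(x)$ be the probability that $x$ *splits* the random cell, meaning that two of its functions disagree at $x$.

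**Lemma 4.1 (The potential is almost a prior).**

1. *We have $\mathbb E_{x\sim\mu}[\sigma_W(x)]\le2d/(N+1)$.*
2. *If $V$ consists of the functions in $W$ that take prescribed values at $z_1,\dots,z_m$, then*
$$\frac{\Pi_N(V)}{\Pi_N(W)}\le\pi_W(V)+\sum_{i=1}^m\sigma_W(z_i).$$

*Proof.* The quantity $\Pi_N(W)\,\mathbb E_x[\sigma_W(x)]$ is the expected number of pairs in $W|_{(X,x)}$ that differ only in the last coordinate. By symmetry of the $N+1$ coordinates and (F2), it is at most $d\,\Pi_{N+1}(W)/(N+1)$. Since $\Pi_{N+1}(W)\le2\Pi_N(W)$, the first claim follows.

The left side of the second claim is the probability that the random cell meets $V$. If the cell meets $V$ and no $z_i$ splits it, then its representative lies in $V$. ∎

### 4.3 Simulating a Self-Directed Strategy by Proxies

Take $N=T$. Given $K\ge4$, set
$$n:=\lceil2C_0dK^2\log K\rceil,\qquad\eta:=\frac1{(2n+1)K},$$
$$R:=e(d^*+1)\Big(\frac{4e}\eta\Big)^{d^*},\qquad L:=\Big\lceil\frac{\log(T+1)}{\log(K/2)}\Big\rceil.$$

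The learner works in epochs. Within an epoch it makes several *passes*, each of which assigns labels to most of the region $D$ that is still unsettled.

---

**Algorithm 1: Proxy learner**

1. **Start an epoch.** Let $W$ be the set of functions consistent with all labels seen so far. Partition $\mathcal X$ into at most $R$ clusters by (F4), using $\pi_W$ and $\eta$. Set $D\gets\{x:\sigma_W(x)\le\eta\}$. No point is *settled*.
2. **Throughout the epoch,** predict the assigned label on every settled instance, and end the epoch if that prediction is wrong. Abstain on all other instances, except for the proxies in step 3b.
3. **While** $\mu(D)>1/T$, make a pass:
   - **(a)** Let $D'$ be the union of the sets $B\cap D$ over clusters $B$ with $\mu(B\cap D)\ge\mu(D)/(KR)$. By (F3), choose a $K^{-2}$-net $S\in(D')^n$ for $\mu(\cdot\mid D')$.
   - **(b)** Run an optimal self-directed strategy for $\mathcal F$ on $S$. When it queries $g$ with prediction $b$, wait for an instance of $D$ in the cluster of $g$, called the *proxy* of $g$. Predict $b$ on the proxy, and report the observed label to the strategy as the label of $g$. End the epoch if no function in $\mathcal F$ fits the labels reported in this pass.
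   - **(c)** Let $h\in\mathcal F$ fit the reported labels. Settle every $x\in D'$ with $\pi_W\{f:f|_S=h|_S,\ f(x)\ne h(x)\}\le1/K$. Assign it the label $h(x)$ and remove it from $D$.
4. When the epoch ends, return to step 1.

---

**Proposition 4.2 (Upper bound).** *Against every adaptive adversary, Algorithm 1 satisfies*
$$\mathsf{MisErr}\le(dL+1)\big(L\,s_{\mathcal F}(n)+1\big),\qquad
\mathbb E[\mathsf{AbsErr}]\le(dL+1)LnKR+\frac{2d}\eta+1.$$
*The first bound holds for every sequence of instances.*

The next two lemmas bound the numbers of passes and epochs.

**Lemma 4.2 (A pass shrinks the unsettled region).** *A completed pass multiplies $\mu(D)$ by at most $2/K$. Hence at most $L$ passes start in each epoch.*

*Proof.* There are at most $R$ clusters, so $\mu(D\setminus D')\le\mu(D)/K$. Every $f\in\mathcal F$ that agrees with $h$ on $S$ differs from $h$ on at most a $K^{-2}$ fraction of $D'$. The probability in step 3c therefore has mean at most $K^{-2}$ over $x\sim\mu(\cdot\mid D')$. By Markov's inequality, at most a $1/K$ fraction of $D'$ remains unsettled. After $L$ completed passes, $\mu(D)\le1/(T+1)$. ∎

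**Lemma 4.3 (An epoch contracts the potential).** *If an epoch starts with $W$ and the next starts with $W'$, then $\Pi_T(W')\le\frac2K\Pi_T(W)$. Hence there are at most $dL+1$ epochs.*

*Proof.* Suppose first that the epoch ends with a mistake on a settled point $x$. Let $S=(g_1,\dots,g_n)$ and $h$ come from the pass that settled $x$, and let $z_i$ be the proxy of $g_i$. Let $V\supseteq W'$ consist of the functions in $W$ that agree with $f^\star$ at $z_1,\dots,z_n$ and $x$.

Take $f\in V$. Either $f(g_i)\ne f(z_i)$ for some $i$, or $f$ fits the reported labels. In the latter case, $f|_S=h|_S$ and $f(x)\ne h(x)$. Since $g_i$ and $z_i$ share a cluster and $x$ was settled,
$$\pi_W(V)\le n\eta+1/K.$$
Each of the $n+1$ points defining $V$ has $\sigma_W\le\eta$. Lemma 4.1 then gives
$$\frac{\Pi_T(V)}{\Pi_T(W)}\le\frac1K+(2n+1)\eta=\frac2K.$$

Suppose instead that the epoch ends in step 3b. Define $V$ using only the proxies of the current pass. No function fits the reported labels, so $\pi_W(V)\le n\eta$, and the same bound follows.

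The potential stays in $[1,(T+1)^d]$ because $f^\star\in W$. Thus at most $dL$ epochs end. ∎

Neither lemma requires the proxies to be clean. This is why adaptive injections do no harm.

*Proof of Proposition 4.2.* As long as some function of $\mathcal F$ fits the labels reported in a pass, the strategy has made at most $s_{\mathcal F}(n)$ mistakes in that pass. The only other possible mistake in an epoch is on the round that ends it. Lemmas 4.2 and 4.3 now give the mistake bound.

There are three kinds of clean abstention.

- The instance has $\sigma_W(x_t)>\eta$. By Lemma 4.1 and Markov's inequality, this has conditional probability at most $2d/(\eta T)$ on each clean round.
- The instance lies in $D$ while no pass is running. This has conditional probability at most $1/T$.
- The instance lies in $D$ while the learner waits for a proxy. By step 3a, this is at most $KR$ times as likely as the clean instance being the awaited proxy. There are at most $(dL+1)Ln$ proxies in total.

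Summing over the rounds proves the abstention bound. ∎

### 4.4 Completing the Characterization

*Proof of Theorem 4.1.* Fix $0<\gamma\le\alpha/(5(d^*+1))$ and take $K=T^\gamma$. For $T$ large in terms of $d$, $\alpha$ and $\gamma$, we have $n\le K^3$, $1/\eta\le K^4$ and $L\le2/\gamma$. The abstention bound in Proposition 4.2 is then $O_{d,\gamma}(K^{4(d^*+1)})$, which is at most $T^\alpha$ for large $T$. Hence
$$M^\star_{\mathcal F}(T^\alpha,T)\le16d\gamma^{-2}\,s_{\mathcal F}(T^{3\gamma}). \tag{2}$$
Since $3\gamma\le1$ and $d^*<2^{d+1}$, this proves the upper bound.

Let $\kappa:=(1-\alpha)/(d+2)$. For large $T$, Proposition 4.1 with $n=\lfloor T^\kappa\rfloor$ gives
$$M^\star_{\mathcal F}(T^\alpha,T)\ge s_{\mathcal F}(T^\kappa). \tag{3}$$

It remains to compare $s_{\mathcal F}(T^\kappa)$ with $s_{\mathcal F}(T)$. Require also that $\gamma\le\kappa^2/4$, and apply (3) and (2) at the horizon $U:=\lceil T^{1/\kappa}\rceil$. For large $T$ we have $U^{3\gamma}\le T^\kappa$, so
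$$s_{\mathcal F}(T)\le M^\star_{\mathcal F}(U^\alpha,U)\le16d\gamma^{-2}\,s_{\mathcal F}(T^\kappa).$$
Combining this with (3) proves the lower bound. ∎

Theorem 4.1 and Proposition 4.1 leave only two possibilities for constant mistake bounds.

**Corollary 4.1 (Dichotomy).** *If $\mathrm{SD}(\mathcal F)<\infty$, then for every $\alpha>0$ a mistake bound independent of $T$ is compatible with $T^\alpha$ expected clean abstentions. If $\mathrm{SD}(\mathcal F)=\infty$, then every constant mistake bound forces $\Omega(T)$ expected clean abstentions under some distribution.*

The constant in (2) depends on $d^*$. If we only ask for sublinear abstention, a different simulation locates the required number of mistakes within a factor of two.

**Theorem 4.2 (Threshold for sublinear abstention).** *Suppose that $\mathrm{SD}(\mathcal F)<\infty$. An almost-sure mistake bound below $\mathrm{SD}(\mathcal F)$ forces $\mathbb E[\mathsf{AbsErr}]=\Omega(T)$ under some distribution. Conversely, for every $\mu$ and $\delta>0$, some censored-feedback learner satisfies*
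$$\mathsf{MisErr}\le\mathrm{SD}(\mathcal F)+d\qquad\text{and}\qquad\mathbb E[\mathsf{AbsErr}]\le\delta T+O_{d,\delta}(1)$$
*against every adaptive adversary.*

Finally, there is no gap between the constant and logarithmic rates in Theorem 4.1.

**Proposition 4.3 (Intermediate rates).** *Let $3\le q_1\le q_2\le\cdots$ be integers, and let $\Lambda(n):=\max\{\ell\ge0:q_1\cdots q_\ell\le n\}$. There is a class $\mathcal F$ of VC dimension at most $9$ such that*
$$\Lambda(n)\le s_{\mathcal F}(n)\le3\Lambda(n)+3\qquad\text{for all }n\ge1.$$

For $a>0$, the choice $q_i=3^{\lceil i^a\rceil}$ gives the optimal mistake rate $(\log T)^{1/(1+a)}$. The choice $q_i=3^{2^i}$ gives $\log\log T$. Theorem 4.2 and Proposition 4.3 are proved in Appendices A.2 and A.3.

## 5 Unknown Clean Distribution: The Additive Logarithm

We now let $\mu$ be unknown, the feedback full and the adversary oblivious. With $M$ mistakes, Theorem 4.1 of [4] gives $O\big(dT/M+d\log(1+M/d)\big)$ expected clean abstentions. The lower bound in that paper accounts only for the first term.

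**Theorem 5.1 (The logarithm is necessary).** *For all $1\le d\le T$ there is a class of VC dimension $d$ on which every full-feedback learner satisfies, for some target, clean distribution and oblivious adversary,*
$$\frac{32\,\mathbb E[\mathsf{MisErr}]}T+\frac{16\,\mathbb E[\mathsf{AbsErr}]}{d\log(1+T/d)}\ge1.$$

Combining this with Theorems 4.1 and 4.2 of [4], the optimal worst-case abstention error for $d\le M\le T/2048$ is
$$\Theta\Big(\frac{dT}M+d\log\Big(1+\frac Td\Big)\Big),$$
with universal constants.

Earlier constructions [7, 4] hide one clean block among injected blocks. We instead let the frequency of clean rounds grow exponentially while the uncertain region loses clean mass at the same rate. Abstention is then about equally costly on every round.

**Construction.** The domain is $[d]\times[0,1]^T$. A target is given by $\theta^1,\dots,\theta^d\in[0,1]^T$. It labels $(r,x)$ by one exactly when $x\le\theta^r$ in lexicographic order. This direct sum of $d$ threshold classes has VC dimension $d$.

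A *point of depth $j$* has a uniform copy $r$, takes its first $j-1$ coordinates from $\theta^r$, and has fresh uniform coordinates afterwards. Almost surely, its label is decided by comparing its $j$-th coordinate with $\theta^r_j$.

Let $\lambda>0$ solve $e^{-\lambda T}=d\lambda$. A clean draw is a point of random depth $J\in[T]$, where $\mathbb P(J\ge j)=e^{-\lambda(j-1)}$. Round $t$ is clean, independently of everything else, with probability
$$p_t:=\tfrac12e^{-\lambda(T-t+1)}.$$
Otherwise the adversary injects a point of depth $t$. This adversary is oblivious, and $p_t\,\mathbb P(J\ge t)=d\lambda/2$ for every $t$.

*Proof of Theorem 5.1.* Draw the target uniformly. Let $r_t$ and $J_t$ be the copy and depth in round $t$. Let $E_t$ be the event that no round $s<t$ has $r_s=r_t$ and $J_s\ge t$. This event is independent of $(c_t,J_t)$. Any such round $s$ must be clean, so
$$1-\mathbb P(E_t)\le\frac1d\sum_{s<t}p_s\,\mathbb P(J\ge t)=\frac\lambda2\sum_{s<t}e^{-\lambda(t-s)}\le\frac12.$$

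On $E_t$, the labeled history is independent of coordinates $t,\dots,T$ of $\theta^{r_t}$. Condition on $E_t$ and on any value of $(c_t,J_t)$ with $J_t\ge t$. The current instance then consists of the first $t-1$ coordinates of $\theta^{r_t}$, followed by uniform coordinates independent of these and of the history. Thus the learner's view has the same law for all such values of $(c_t,J_t)$.

Under this law, the $t$-th coordinate of the instance lies in $[1/4,3/4]$ with probability $1/2$. Let $a_t$ be the probability of abstaining given that it does. If the round is injected, then $\theta^{r_t}_t$ is independent of the view, so any prediction on such an instance is wrong with probability at least $1/4$. Therefore
$$\mathbb P(\text{mistake in round }t)\ge(1-p_t)\cdot\frac12\cdot\frac12\cdot\frac{1-a_t}4\ge\frac{1-a_t}{32},$$
$$\mathbb P(\text{clean abstention in round }t)\ge\frac{d\lambda}2\cdot\frac12\cdot\frac12\cdot a_t=\frac{d\lambda a_t}8.$$
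Summing over $t$ gives
$$\frac{32\,\mathbb E[\mathsf{MisErr}]}T+\frac{8\,\mathbb E[\mathsf{AbsErr}]}{d\lambda T}\ge1.$$
Finally, $1+T/d=1+\lambda Te^{\lambda T}\le e^{2\lambda T}$, so $\lambda T\ge\frac12\log(1+T/d)$. The claimed inequality holds on average over the target, and hence for some fixed target. ∎

## 6 Conclusion

Under censored feedback, the known-distribution bound of [4] is optimal in the worst case. For each individual class, the logarithm is replaced by its self-directed complexity. Two questions remain.

**Dependence on the dimension.** Our constants in Theorem 4.1 are polynomial in $d$ and $d^*$, and so can be exponential in $d$. We do not know whether this is necessary.

**Expected mistakes.** Theorems 3.1 and 5.1 apply to expected mistakes. The lower bound in Theorem 4.1 applies to almost-sure mistake bounds, which are the kind proved in [4]. A class-by-class result for expected mistakes may require a randomized version of $s_{\mathcal F}$.

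## Appendix A: Deferred Proofs

### A.1 Structure of the Hard Class

*Proof of Lemma 3.1.* **VC dimension.** VC dimension adds over the $k$ copies, so consider one copy. Two points with first digits $-1$ and $1$ are shattered. Indeed, targets with $\theta_1=-1$ give the patterns $01$ and $11$, those with $\theta_1=0$ give $10$, and some target with $\theta_1=1$ gives $00$.

Now take three distinct points, and let $p$ be their longest common prefix. We use that $h_\theta$ is constant on the extensions of any string that is not a prefix of $\theta$.

Suppose that two of the points extend $pa$ and the third extends $pc$, where $c\ne a$. If $h_\theta$ separates the first two, then $\theta$ extends $pa$, which fixes the label of the third. So the triple is not shattered.

Otherwise, the three points continue $p$ with the digits $-1,0,1$. Their label pattern is constant or has one of the forms $(*,1,1)$, $(1,*,0)$ and $(0,0,*)$. The pattern $(0,1,0)$ is missing.

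**Embedding.** Let $\chi(\pm1):=1$ and $\chi(0):=-1$. The table entry in row $a$ and column $c$ is one exactly when $\chi(a)(c-a)>0$. Write $ax$ for the sequence $x$ preceded by the digit $a$. Define bounded functions $u,v,w$ on $\Omega$ by
$$u(ax)=a+\frac{u(x)}{10},\qquad v(ax)=-\frac{\chi(a)u(x)}{10}+\frac{v(x)}{100},\qquad w(ax)=\chi(a)+\frac{w(x)}{10}.$$
Then $|u|,|w|\le10/9$ and $|v|<1/8$. Set
$$\Delta(\theta,x):=v(x)-v(\theta)+w(\theta)\big(u(x)-u(\theta)\big).$$
Substitution gives $\Delta(a\theta,ax)=\Delta(\theta,x)/100$.

If $\theta_1=a\ne c=x_1$, the product in $\Delta$ has the sign of $\chi(a)(c-a)$. Its absolute value is at least $\frac89\cdot\frac79>\frac14>|v(x)-v(\theta)|$. Since also $\Delta(\theta,\theta)=0$, we get $h_\theta(x)=\mathbf 1\{\Delta(\theta,x)>0\}$ in all cases.

The map $\phi(x):=(u(x),v(x)+2)$ is injective and never zero. The number $b_\theta:=2+v(\theta)+w(\theta)u(\theta)$ is positive, so
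$$h_\theta(x)=\mathbf 1\big\{\big\langle(w(\theta),1)/b_\theta,\ \phi(x)\big\rangle>1\big\}.$$
Embed $(r,x)$ by placing $\phi(x)$ in the $r$-th pair of coordinates of $\mathbb R^{2k}$ and zero elsewhere. Concatenating the $k$ weight vectors gives the required linear classifier. ∎

### A.2 The Threshold for Sublinear Abstention

Set $\mathrm{sd}(\varnothing,S):=-\infty$. For a nonempty tuple $S=(z_j)_j$, considering the first query gives
$$\mathrm{sd}(V,S)=\min_{j,b}\max\big\{\mathrm{sd}(V^{z_j\to b},S_{-j}),\ 1+\mathrm{sd}(V^{z_j\to1-b},S_{-j})\big\}, \tag{4}$$
where $S_{-j}$ omits the $j$-th entry.

*Proof of Theorem 4.2.* The first claim follows from Proposition 4.1, with $n$ chosen so that $s_{\mathcal F}(n)=\mathrm{SD}(\mathcal F)$.

For the second, choose $N\ge1$ with $2(2d+1)(N+1)^{-1/(d+1)}\le\delta$. Below, a *net* is a $1/(N+1)$-net for $\mu$, and $n$ is the sample size given by (F3). The set $V$ always consists of the functions consistent with the labels seen so far.

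**Phase 1: label a net.** Suppose that the learner has predicted on a tuple $P$ of $i$ instances. Let $m$ be $\mathrm{SD}(\mathcal F)$ minus its number of mistakes, and define
$$w:=\mathbb P_{S\sim\mu^{n-i}}\big[(P,S)\text{ is a net and }\mathrm{sd}(V,S)\le m\big].$$
We maintain $w\ge\tau_i:=\frac12(4n)^{-i}$. This holds at $i=0$ by (F3).

For $i<n$, let $w(x,b)$ be the probability over $S'\sim\mu^{n-i-1}$ that $(P,x,S')$ is a net and
$$\mathrm{sd}(V^{x\to b},S')\le m,\qquad\mathrm{sd}(V^{x\to1-b},S')\le m-1.$$
On instance $x$, the learner predicts a label $b$ with $w(x,b)\ge\tau_{i+1}$ if one exists, and otherwise abstains. Whether or not the prediction is right, the new value of $w$ is at least $w(x,b)$. The invariant is therefore preserved, even on injected rounds.

By (4), a union bound and symmetry,
$$\mathbb E_{x\sim\mu}\Big[\max_bw(x,b)\Big]\ge\frac w{2n}\ge2\tau_{i+1}.$$
Since $w(x,b)\le1$, the learner predicts on a clean draw with probability at least $\tau_{i+1}$. The phase ends at $i=n$, and it incurs at most $\sum_{i=1}^n1/\tau_i=O_{d,\delta}(1)$ clean abstentions in expectation.

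Because $w>0$ and $f^\star\in V$, we always have $m\ge0$. Thus the phase makes at most $\mathrm{SD}(\mathcal F)$ mistakes. At $i=n$, the inequality $w>0$ implies that $P$ is a net.

**Phase 2: extend the labels.** Fix a function $h$ that lies in $V$ at the end of Phase 1, and let $K:=2(N+1)^{d/(d+1)}$. On instance $x$, predict $h(x)$ if
$$\Pi_N(V^{x\to1-h(x)})\le\Pi_N(V)/K,$$
and otherwise abstain. Each mistake divides the potential by at least $K$. Since $K^{d+1}>(N+1)^d$, this phase makes at most $d$ mistakes.

Every $f\in V$ agrees with $h$ on the net $P$, so $\mu(f\ne h)\le1/(N+1)$. Lemma 4.1, applied with $W=V$, gives
$$\mathbb E_{x\sim\mu}\left[\frac{\Pi_N(V^{x\to1-h(x)})}{\Pi_N(V)}\right]\le\frac{1+2d}{N+1}.$$
By Markov's inequality, the learner abstains on a clean draw with probability at most $K(2d+1)/(N+1)\le\delta$. ∎

### A.3 Intermediate Rates

*Proof of Proposition 4.3.* Instances and targets are sequences in $\prod_{i\ge1}\mathbb Z_{q_i}$. Set $f_\theta(\theta):=0$. If $x$ first differs from $\theta$ at index $i$, set $f_\theta(x):=\mathbf 1\{x_i=\theta_i+1\}$.

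**Lower bound.** Let $S$ contain one extension of each string of length $\Lambda(n)$, so that $|S|\le n$. The adversary keeps a prefix $p$ of $\theta$ that no queried point extends. The label of any point not extending $p$ is already determined.

While $|p|<\Lambda(n)$, some later query must extend $p$, say with next digit $a$. Appending $a-1$ to $p$ gives that query label one. Appending $a+1$ gives it label zero, because $q_i\ge3$. The adversary picks the digit that makes the prediction wrong, and thus forces $\Lambda(n)$ mistakes.

**Upper bound.** Fix a set $S$ of at most $n$ points. At each node of the prefix tree, order the children cyclically by increasing digit, so that a child with the fewest points of $S$ comes last. The strategy has three stages, each ending at its first mistake.

1. Query the points in the resulting lexicographic order, predicting zero. A mistake at $x$ shows that $\theta$ extends $p_i:=(x_1,\dots,x_{i-1},x_i-1)$ for some unknown $i$. Either all points extending $p_i$ have been queried, or $p_i$ is the last child of its parent. In both cases, at most $|S|/q_i$ unqueried points extend $p_i$.

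2. Define the *level* of a remaining point $y$ as the first index at which it differs from $x$. Its label is $f_x(y)$ if its level is below $i$, and one if its level is above $i$. Query the remaining points by increasing level, predicting $f_x(y)$. A mistake at level $j$ shows that $i\le j$.

3. Continue with the remaining points, all of level at least $j$, predicting one. A mistake shows that $i=j$.

The strategy now knows $p_i$, and hence the labels of all points that do not extend it. It queries those points without mistakes and restarts on the rest.

The index $i$ increases at each restart, and the $q_i$ are nondecreasing. After $\ell$ restarts, at most $n/(q_1\cdots q_\ell)$ points therefore remain. So the three stages run at most $\Lambda(n)+1$ times, which gives $s_{\mathcal F}(n)\le3\Lambda(n)+3$.

Finally, $\Lambda(10)\le2$, so $s_{\mathcal F}(10)\le9$ and no ten points are shattered. ∎
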